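# Note on max-linear combinatorial optimization with few efficient solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-linear combinatorial optimization (MLCO) problem asks for the minimum of $\max\{c^1x,\dots,c^px\}$ over a set $S\subseteq\{0,1\}^n$. Chung, Hamacher, Maffioli and Murty proved that for $S=\{0,1\}^n$ it is NP-hard when $p=2$ and strongly NP-hard when $p$ is part of the input. They also noted that only efficient (Pareto-optimal) solutions need to be examined.

We show that both hardness results persist when there are very few efficient solutions or cost vectors to examine. For every fixed $\varepsilon>0$, the case $p=2$ is NP-hard on instances with at most $n+n^\varepsilon$ efficient solutions, even if all but at most one of them are given. For general $p$, the problem is strongly NP-hard on instances with at most $n+n^\varepsilon$ nondominated cost vectors. Consequently, unless P = NP, the Pareto set of the 0-1 knapsack problem cannot be computed in time polynomial in the combined size of input and output. The same holds for bicriteria spanning trees and assignments.

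## 1. Introduction

Let $S\subseteq\{0,1\}^n$, and let $c^1,\dots,c^p$ be integer row vectors. The *max-linear combinatorial optimization (MLCO) problem* is to minimize

$$f(x):=\max\{c^1x,\dots,c^px\} \tag{1.1}$$

over $x\in S$. It is called *unconstrained* if $S=\{0,1\}^n$.

A solution $y$ *dominates* $x$ if $c^qy\le c^qx$ for all $q$, with at least one strict inequality. A solution that is not dominated is *efficient*, and its cost vector $(c^1x,\dots,c^px)$ is a *nondominated point*. A variable is *conflicting* if it has a positive coefficient in one cost function and a negative coefficient in another. In the unconstrained problem, every other variable can be fixed by inspection.

Chung, Hamacher, Maffioli and Murty [6] proved that the unconstrained problem is NP-hard for $p=2$ and strongly NP-hard for general $p$. MLCO has since become a basic model of robust optimization (see Aissi et al. [1], Buchheim and Kurtz [4]). For general $p$, hardness of additive approximation follows from the work of Charikar et al. [5] on discrepancy.

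It is also observed in [6] that some optimal solution is efficient, so that MLCO can be solved by generating the nondominated points. In the usual reductions from subset sum, the two costs of each item are opposite, and no choice of items dominates another. These reductions leave open whether the problem is hard only because there are too many nondominated points.

For $p=2$, generating these points amounts to computing the Pareto set of a 0-1 knapsack problem. The classical algorithm is due to Nemhauser and Ullmann [10]. Beier and Vöcking [2] proved that it takes expected polynomial time on broad classes of random instances; see also Röglin [12]. Nikoleit et al. [11] showed that its intermediate lists can exceed the final list by a superpolynomial factor. That result concerns one particular algorithm.

Bökler et al. [3] proved that, unless P = NP, no algorithm generates the nondominated points of the multi-criteria *shortest path* problem in *output-polynomial* time, that is, in time polynomial in the size of input plus output. As far as we know, the corresponding question has remained open for the unconstrained problem and for spanning trees. We settle both cases.

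Two ideas used below have precedents. As in [3], a few extra solutions dominate all unsuccessful solutions of a hard instance. As in [11], items with doubling weights remove points from a Pareto set. In a path problem the extra solutions can simply be placed in parallel with the hard instance. Over $\{0,1\}^n$, however, they combine with every part of that instance, and our main task is to control these combinations.

Section 2 proves the strengthened hardness results, Theorems 2.3 and 2.4. Section 3 derives the consequences for multi-criteria optimization and shows that the bound $n+n^\varepsilon$ is nearly the smallest possible. Section 4 treats spanning trees and assignments.

## 2. Complexity results

We call MLCO *NP-hard on a class of instances* if there is a deterministic polynomial-time reduction from an NP-complete problem to the question "is $\min f\le\theta$?" that produces only instances of this class. It is *strongly* NP-hard on the class if the numbers produced are also polynomially bounded.

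We first build a knapsack instance with small numbers. It has exponentially many solutions at one weight–value pair and only few essentially different efficient solutions elsewhere. A hard problem is then written into lower-order terms.

Fix integers $d\ge2$ and $k\ge1$, and put $s:=d(d+1)/2$ and $\eta:=2s$. There are three groups of items $I,A,B$ and three single items $L,R,X$. Each item has a *size* $h$ and two *corrections* $\omega,\nu$. The group $I$ contains two items of each *rank* $i=1,\dots,d$.

| Items | Number | $h$ | $\omega$ | $\nu$ |
|---|---|---|---|---|
| $I$ | $2d$ | $2$ | its rank | its rank |
| $A$ | $4d$ | $2$ | $-\eta$ | $\eta$ |
| $B$ | $6d$ | $2$ | $\eta$ | $-\eta$ |
| $L$ | $1$ | $4d$ | $-d\eta$ | $d\eta+s-1$ |
| $R$ | $1$ | $8d-1$ | $s+k$ | $2s+2k-1$ |
| $X$ | $1$ | $10d+3$ | $0$ | $0$ |

Let $\tau\ge0$ be the least integer for which $\mu:=(2k+1)2^\tau$ exceeds ten times the sum of $|\omega|+|\nu|$ over all these items. Then $\mu=O(d^3+k)$.

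We add a set $F$ of *fillers*. They have $h=\omega=\nu=0$, and each has a *load*:

- $2k$ fillers have load $1$, and these form the set $E$;
- one filler has load $(2k+1)2^i$ for each $i=0,\dots,\tau+1$;
- one filler has load $\mu+1$.

The total load is $5\mu$, and every integer in $[0,5\mu]$ is the load of a subset of $F$. The subsets of load $k$ are exactly the $k$-element subsets of $E$.

We identify sets of items with their incidence vectors. For a set $x$, let $h(x)$, $\omega(x)$, $\nu(x)$ and $\varphi(x)$ be its total size, corrections and filler load. Let $\chi(x)=1$ if $R\in x$, and $\chi(x)=0$ otherwise. The *weight* and the *value* of $x$ are

$$\begin{aligned}
w(x)&:=\mu\,(4h(x)-\chi(x))+\varphi(x)+\omega(x),\\
v(x)&:=\mu\,(12h(x)+2\chi(x))+2\varphi(x)+\nu(x).
\end{aligned}\tag{2.1}$$

Both functions are linear, and every item has positive integer weight and value. Between any two sets, $\omega$ and $\nu$ each differ by less than $\mu/10$. We say that $y$ *beats* $x$ if $w(y)\le w(x)$ and $v(y)\ge v(x)$, with at least one strict inequality.

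For $J\subseteq I$, let $a(J)$ be the sum of the ranks in $J$, so $0\le a(J)\le 2s$. Call $J$ *sorted* if it minimizes $a(J)$ among the subsets of $I$ of its cardinality. There are at most two sorted sets of each cardinality.

We use three families of sets. For $J\subseteq I$ and integers $0\le j\le 2d$ and $0\le\varphi\le5\mu$, let

$$\begin{aligned}
x(J)&:=A\cup J\cup F\cup\{R\},\\
y_j&:=\{L,R\}\cup F\cup(\text{any } 2d+j \text{ items of } A),\\
z_j(\varphi)&:=A\cup I\cup\{L\}\cup(\text{any } j\text{ items of }B)\cup(\text{any fillers of total load }\varphi).
\end{aligned}$$

Let $|J|=j$ and $a(J)=a$. Then $x(J)$ and $y_j$ have size $16d+2j-1$, while $z_j(\varphi)$ has size $16d+2j$. Substitution in (2.1) gives

$$\begin{aligned}
w(y_j)-w(x(J))&=(d-j)\eta-a,\\
v(y_j)-v(x(J))&=(j-d)\eta+s-1-a,
\end{aligned}\tag{2.2}$$

and

$$\begin{aligned}
w(z_j(\varphi))-w(x(J))&=(\varphi-k)+(j-d)\eta+s-a,\\
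v(z_j(\varphi))-v(x(J))&=2(\varphi-k)+(d-j)\eta+s-a.
\end{aligned}\tag{2.3}$$

A *candidate* is a set $x(J)$ with $|J|=d$ and $a(J)=s$. Any choice of one item of each rank gives a candidate. Since $d\ge2$, the set $J$ of a candidate is not sorted. A *decoy* is a set of the form $z_d(k)$. By (2.3), all candidates and decoys have the same weight $w^*$ and the same value $v^*$.

**Lemma 2.1.**

(a) *If $w(x)\le w^*$ and $v(x)\ge v^*$, then $x$ is a candidate or a decoy.*

(b) *If no set beats $x$, then $x\cap I$ is sorted or $x$ is a candidate.*

**Proof.** (a) Candidates have size $18d-1$. Write $h(x)=18d-1+\delta$ and $\chi=\chi(x)$. Compare $x$ with a candidate in (2.1), using $0\le\varphi(x)\le5\mu$ and the bound on the corrections. By integrality,

$$4\delta+1-\chi\le5\qquad\text{and}\qquad 12\delta-2+2\chi\ge0 .$$

Hence either $\chi=1$ and $\delta\in\{0,1\}$, or $\chi=0$ and $\delta=1$. Note that $R$ and $X$ are the only items of odd size.

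*Case 1: $\chi=1$.* The items $R$ and $X$ together have size $18d+2$, so $X\notin x$. Thus $h(x)$ is odd and $\delta=0$.

Suppose $L\in x$. Then $x$ contains exactly $3d$ items of size 2. Among such items, those of $A$ have the largest value. So $v(x)\le v(y_d)=v^*-1$ by (2.2), a contradiction. Hence $L\notin x$.

Among the sets of size $18d-1$ that contain $R$ but neither $L$ nor $X$, the difference $v-w$ equals a constant plus

$$\varphi(x)+2\eta\,(|x\cap A|-|x\cap B|).$$

This is maximal exactly when $x\supseteq A\cup F$ and $x\cap B=\emptyset$, and the maximum of $v-w$ is $v^*-w^*$. Our set satisfies $v(x)-w(x)\ge v^*-w^*$, so $x=x(J)$ with $|J|=d$. Now $w(x)\le w^*$ gives $a(J)\le s$, and $v(x)\ge v^*$ gives $a(J)\ge s$. Thus $x$ is a candidate.

*Case 2: $\chi=0$.* Here $h(x)=18d$ is even, so $X\notin x$. Among the sets of size $18d$ that avoid $R$ and $X$, the difference $v-2w$ equals a constant plus

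$$\nu(x)-2\omega(x)+\tfrac32\eta\,h(x).$$

Items of $B\cup F$ contribute zero to this expression, and every item of $A\cup I\cup\{L\}$ contributes a positive amount. Decoys contain all the latter items, so the maximum of $v-2w$ is $v^*-2w^*$.

Our set satisfies $v(x)-2w(x)\ge v^*-2w^*$. It therefore contains $A\cup I\cup\{L\}$, which has size $16d$, and so $x=z_d(\varphi)$ for some $\varphi$. By (2.3), the weight bound gives $\varphi\le k$ and the value bound gives $\varphi\ge k$. Thus $x$ is a decoy.

(b) Suppose that no set beats $x$ and that $J:=x\cap I$ is not sorted. In particular $\emptyset\ne J\ne I$.

Every item of $A$ is lighter and more valuable than every item of $I$, and every item of $I$ is lighter and more valuable than every item of $B$. Single exchanges therefore show that $A\subseteq x$ and $x\cap B=\emptyset$.

Since $J$ is not sorted, some item of $J$ has larger rank than some item of $I\setminus J$. Choose such a pair with the least difference of ranks. The difference is 1, because an item of intermediate rank would give a closer pair, whether or not it lies in $J$. Exchanging the pair lowers both weight and value by 1. If $\varphi(x)<5\mu$, we can also replace the fillers by fillers of total load $\varphi(x)+1$. The resulting set has the same weight as $x$ and larger value, which is impossible. Hence $F\subseteq x$.

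Now consider the following three exchanges. In each of them all fillers are also removed, and the size increases by exactly 1. The changes in $w$ and $v$ are shown up to errors smaller than $\mu/10$.

| Condition | Exchange | Change in $w$ | Change in $v$ |
|---|---|---|---|
| $R\notin x$ | replace $4d-1$ items of $A$ by $R$ | $-2\mu$ | $4\mu$ |
| $X\in x$ | replace $X$ by $5d+2$ items of $B$ | $-\mu$ | $2\mu$ |
| $X\notin x,\ L\in x$ | replace $L$ and $3d+1$ items of $A$ by $X$ | $-\mu$ | $2\mu$ |

Since $d\ge2$, each exchange is possible under its condition, and it produces a set that beats $x$. So none of the conditions holds, which means that $x=x(J)$.

Put $j=|J|$ and $a=a(J)$, and recall that $0<a\le2s=\eta$. Equations (2.2) and (2.3) give the following.

- If $j>d$, or if $j=d$ and $a<s$, then $y_j$ beats $x$.
- If $j<d$, then $z_j(k)$ beats $x$.
- If $j=d$ and $a>s$, then $z_d(k+a-s)$ has the same weight as $x$ and larger value. This set exists because $k+a-s\le k+s\le5\mu$.

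Only $j=d$, $a=s$ remains, so $x$ is a candidate. □

We next encode a system of inequalities. Let $G$ be an integer $p\times2d$ matrix with rows $G_q$, and let $g\in\mathbb Z^p$. Call $u\in\{0,1\}^{2d}$ *admissible* if $Gu\le g$. An admissible $u$ is *minimal* if no admissible $u'$ has $Gu'\le Gu$ and $Gu'\ne Gu$. The system is *paired* if every admissible $u$ satisfies $u_{2i-1}+u_{2i}=1$ for $i=1,\dots,d$.

**Lemma 2.2.** *Fix $\varepsilon>0$. Let a paired system be given with $d\ge2$, with $p=\binom{2k}{k}$ for some $k\ge1$, and with all entries of absolute value at most an integer $\Delta\ge1$. In polynomial time one can compute an unconstrained MLCO instance with $p$ cost functions and $n$ variables, an integer $\theta$, and a list $\mathcal L$ of efficient solutions, such that the following hold.*

(i) *The coefficients and $\theta$ are bounded by a polynomial in $d$, $p$ and $\Delta$. All variables but one are conflicting.*

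(ii) *$\min f\le\theta$ if and only if an admissible vector exists.*

(iii) *$|\mathcal L|+1\le n+n^\varepsilon$, and $f(x)>\theta$ for all $x\in\mathcal L$.*

(iv) *The efficient solutions outside $\mathcal L$ correspond bijectively to the minimal admissible vectors. The solution corresponding to $u$ has $f\le\theta$, and its cost vector is $Gu$ plus a vector independent of $u$.*

**Proof.** *Step 1: The cost functions.* Take the items constructed above. Let $N$ be one more than the sum of all their weights and values. Put

$$t^1:=Nw-v,\qquad t^q:=w-Nv\quad(q=2,\dots,p).$$

If $y$ beats $x$, then $t^qy\le t^qx-1$ for every $q$. If $t^qy\le t^qx$ for $q=1,2$, then $w(y)\le w(x)$ and $v(y)\ge v(x)$, by integrality and the choice of $N$.

Let $E_1,\dots,E_p$ be the $k$-element subsets of $E$, and put $\Gamma:=(2d+1)\Delta+2$. Identify the two items of rank $i$ with columns $2i-1$ and $2i$ of $G$. Number the items of $A$ from 1 to $4d$, and those of $B$ from 1 to $6d$. Define a vector $e^q$ by giving

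- each item of $I$ its entry in $G_q$;
- each item of $A\cup B$ its number;
- each item of $E\setminus E_q$ the coefficient $-\Gamma$;
- the item $L$ the coefficient $g_q+1-k\Gamma-G_q\mathbf 1-s$;
- every other item the coefficient $0$.

Put $\gamma_q:=g_q+(1+\dots+4d)-k\Gamma$. Let $D_r$ be the decoy that uses the fillers $E_r$ and the first $d$ items of $B$. If $u$ is the incidence vector of $J\subseteq I$, then

$$e^qx(J)=\gamma_q+G_qu-g_q,\qquad e^qD_r=\gamma_q+1-\Gamma\,|E_r\setminus E_q|. \tag{2.4}$$

By the choice of $\Gamma$,

$$e^qD_r<e^qx(J)\qquad\text{for all }J\text{ and all }q\ne r. \tag{2.5}$$

Let $K:=2+\max_q\|e^q\|_1$, and let $t^q_*$ be the common value of $t^q$ on candidates and decoys. Define

$$c^q:=Kt^q+e^q,\qquad b_q:=Kt^q_*+\gamma_q.$$

Every item has a positive coefficient in $c^1$ and negative coefficients in $c^2,\dots,c^p$. From now on dominance refers to these cost functions. The choice of $K$ gives

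$$y\text{ beats }x\ \Longrightarrow\ y\text{ dominates }x\ \Longrightarrow\ w(y)\le w(x)\text{ and }v(y)\ge v(x). \tag{2.6}$$

*Step 2: The thresholds.* Call $x$ *successful* if $c^qx\le b_q$ for all $q$. Since $\gamma_q=e^qD_q-1$, we have $\gamma_q-e^qx<K$ for every $x$. A successful $x$ thus satisfies $t^qx\le t^q_*$ for all $q$, and hence $w(x)\le w^*$ and $v(x)\ge v^*$. By Lemma 2.1(a) it is a candidate or a decoy.

A decoy with fillers $E_r$ has $e^r$-cost at least $e^rD_r=\gamma_r+1$, so it is not successful. By (2.4), a candidate is successful if and only if its vector $u$ is admissible. Since the system is paired, every admissible $u$ comes from a candidate.

The successful sets therefore correspond bijectively to the admissible vectors, and their cost vectors are $Gu+b-g$. Any set that dominates a successful set is successful. So the efficient successful sets correspond to the minimal admissible vectors.

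*Step 3: The other efficient sets.* Call $x$ *simple* if $x\cap I$ is sorted and both $x\cap A$ and $x\cap B$ are initial segments of their numberings. Each $D_r$ is simple, and no candidate is simple. There are at most

$$2(2d+1)\cdot(4d+1)(6d+1)\cdot 8\cdot2^{|F|}$$

simple sets, and $2^{|F|}=4^k2^{\tau+3}\le8p^2\mu$. We can therefore compute in polynomial time the list $\mathcal L_0$ of simple sets that no simple set dominates. We claim that $\mathcal L_0$ consists exactly of the efficient sets that are not successful.

Let $x$ be efficient and not successful. If $x$ were a candidate, it would violate some row $r$ of the system, and $D_r$ would dominate it by (2.4) and (2.5). So $x$ is not a candidate. By (2.6) and Lemma 2.1(b), $x\cap I$ is sorted. Exchanging an item of $A$ or $B$ for a lower-numbered item of the same group lowers all costs. Hence $x$ is simple and belongs to $\mathcal L_0$.

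Conversely, let $x\in\mathcal L_0$. It is not a candidate, so it is not successful. Suppose that it is dominated. Then it is dominated by an efficient set, which cannot be simple. By the preceding paragraph, that set is a successful candidate. So (2.6) gives $w(x)\ge w^*$ and $v(x)\le v^*$.

If one of these inequalities were strict, the simple set $D_1$ would dominate $x$. Both are therefore equalities, and Lemma 2.1(a) shows that $x=D_r$ for some $r$. But no candidate dominates $D_r$, by (2.5) and $p\ge2$. This contradiction proves the claim.

*Step 4: Padding.* Let $m:=(|\mathcal L_0|+1)^{\lceil1/\varepsilon\rceil}$ and $W:=\max_q(\|c^q\|_1+|b_q|)$. Add $m$ new items. The $i$th has cost $W+i$ in $c^1$ and cost $-1$ in the other functions. Let $T_j$ consist of all old items and the first $j$ new ones.

A set containing a new item has $c^1$-cost greater than $W$. It is therefore not successful, and it dominates no set of old items.

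Consider a set with exactly $j\ge1$ new items. If it omits an old item, then $T_{j-1}$ dominates it. Otherwise it equals $T_j$ or is dominated by $T_j$.

Each $T_j$ is efficient. Indeed, a set with no larger $c^1$-cost has at most $j$ new items. If it also has no larger $c^2$-cost, it contains all old items and exactly $j$ new ones, and its $c^1$-cost then forces it to equal $T_j$.

Thus padding adds exactly the efficient sets $T_1,\dots,T_m$. Put $\mathcal L:=\mathcal L_0\cup\{T_1,\dots,T_m\}$.

*Step 5: A common threshold.* As in [6], one further variable $x_0$ supplies the constant terms. With the padded cost vectors, let $\Lambda:=1+\max_q(\|c^q\|_1+|b_q|)$. Give $x_0$ the coefficient $-b_q-\Lambda$ in the $q$th cost function, and put $\theta:=-\Lambda$.

All coefficients of $x_0$ are negative. The efficient solutions are therefore the previous ones extended by $x_0=1$, and we extend $\mathcal L$ in the same way. Moreover, $f\le\theta$ holds if and only if $x_0=1$ and the other variables form a successful set. This proves (ii) and (iv).

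For (iii), no member of $\mathcal L$ is successful, and $|\mathcal L|+1\le m+m^\varepsilon\le n+n^\varepsilon$. For (i), all numbers introduced are polynomially bounded in $d,p,\Delta$, and every variable except $x_0$ is conflicting. □

**Theorem 2.3.** *For every fixed $\varepsilon>0$, the unconstrained MLCO problem with $p=2$ is NP-hard on instances that have at most $n+n^\varepsilon$ efficient solutions and in which all variables but one are conflicting. This remains true if the input includes a list of efficient solutions from which at most one efficient solution is missing.*

**Proof.** We reduce from subset sum, which is NP-complete [7]. Let positive integers $\alpha_1,\dots,\alpha_d$ with $d\ge2$ and an integer target $0\le\beta\le\sum_i\alpha_i$ be given. Put $Q:=1+\sum_i\alpha_i$ and

$$\hat\alpha_{2i-1}:=3^{i-1}Q+\alpha_i,\qquad \hat\alpha_{2i}:=3^{i-1}Q,\qquad \hat\beta:=\beta+Q\sum_{i=1}^d3^{i-1}.$$

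Let $u\in\{0,1\}^{2d}$. Comparing remainders modulo $Q$ and then ternary digits shows that $\hat\alpha u=\hat\beta$ if and only if $\sum_i\alpha_iu_{2i-1}=\beta$ and $u_{2i-1}+u_{2i}=1$ for all $i$.

Let $\sigma:=(1,2,4,\dots,2^{2d-1})$, so that $0\le\sigma u\le4^d-1$. Consider the system

$$\begin{aligned}
(4^d\hat\alpha+\sigma)\,u&\le4^d\hat\beta+4^d-1,\\
(-4^d\hat\alpha+\sigma)\,u&\le-4^d\hat\beta+4^d-1.
\end{aligned}$$

Its admissible vectors are exactly the 0-1 solutions of $\hat\alpha u=\hat\beta$, so it is paired. The numbers $\sigma u$ are distinct for distinct $u$. Hence, if admissible vectors exist, the one with the least $\sigma u$ is the only minimal one. Lemma 2.2 with $k=1$ gives the result. □

**Theorem 2.4.** *For every fixed $\varepsilon>0$, the unconstrained MLCO problem with $p$ part of the input is strongly NP-hard on instances that have at most $n+n^\varepsilon$ nondominated points and in which all variables but one are conflicting. This remains true if the input includes a list of efficient solutions that attains all nondominated points except at most one.*

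**Proof.** As in [6], we reduce from set partitioning. Given a 0-1 matrix $M$ with $d\ge2$ columns, it is NP-complete to decide whether $My=\mathbf 1$ has a 0-1 solution [7]. Write each of the equations

$$M(u_1,u_3,\dots,u_{2d-1})^{\mathsf T}=\mathbf 1,\qquad u_{2i-1}+u_{2i}=1\quad(i=1,\dots,d)$$

as two inequalities. Repeat rows until their number has the form $\binom{2k}{k}$, which increases it by a factor of at most 4.

The resulting system is paired and has $\Delta=1$. Every admissible vector satisfies $Gu=g$. In the instance given by Lemma 2.2, the coefficients are therefore polynomially bounded, and all efficient solutions outside $\mathcal L$ have the same cost vector. □

Theorem 2.4 counts nondominated points, and many efficient solutions may share the one missing point. Unless P = NP, strong NP-hardness cannot hold for fixed $p$, since dynamic programming over the cost vectors then takes pseudo-polynomial time.

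## 3. Relation to multi-criteria problems

Call a list of solutions *complete* if every nondominated point is the cost vector of one of its members. The passage from a hard completeness question to hardness of enumeration is standard (see Lawler et al. [9] and Bökler et al. [3]).

**Theorem 3.1.** *Let $S=\{0,1\}^n$. Suppose either that $p=2$ and the costs are written in binary, or that $p$ is part of the input and the costs are written in unary.*

(a) *Deciding whether a given list is complete is coNP-complete. It is coNP-hard even for lists that contain only efficient solutions.*

(b) *Unless P = NP, the nondominated points cannot be generated in output-polynomial time. In the case $p=2$, the same holds for the efficient solutions.*

**Proof.** (a) A list is incomplete if and only if there is a solution $x$ such that no member $y$ of the list has $c^qy\le c^qx$ for all $q$. This shows membership in coNP. In the reductions of Theorems 2.3 and 2.4, Lemma 2.2(iii) and (iv) show that $\mathcal L$ is complete if and only if no admissible vector exists.

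(b) On the instances of these theorems the output has polynomial size, so an output-polynomial algorithm would run in polynomial time. The minimum of $f$ can be read off from its output, because some optimal solution is efficient. □

Deleting $x_0$ from an instance of Theorem 2.3 leaves a knapsack instance with positive weights $c^1$ and positive profits $-c^2$. Its nondominated points differ from the previous ones by a translation. Theorem 3.1 therefore applies to Pareto sets of the 0-1 knapsack problem. In particular, unless P = NP, no polynomial-time rule for ordering the items makes the Nemhauser–Ullmann algorithm output-polynomial.

The following standard observation shows that the term $n$ in Theorem 2.3 cannot be lowered when all variables but one are conflicting.

**Proposition 3.2.** *An unconstrained instance with $p=2$ and $m$ conflicting variables has at least $m+1$ nondominated points.*

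**Proof.** Fix each nonconflicting variable at a value that is best for both cost functions. Complementing a variable only translates the cost vectors, so we may assume $c^1_j>0>c^2_j$ for the remaining variables. Order them by nonincreasing ratio $-c^2_j/c^1_j$. Each of the $m+1$ initial segments minimizes $\lambda c^1+c^2$ for some $\lambda>0$, and is therefore efficient. Their $c^1$-costs are distinct. □

## 4. Spanning trees and assignments

Matroid bases and bipartite matchings are among the applications that motivate MLCO in [6]. For spanning trees, Hamacher and Ruhe [8] proved NP-hardness and showed that the number of nondominated points can be exponential. A standard encoding of binary choices transfers our results to both feasible sets.

**Theorem 4.1.** *Let $S$ be the set of spanning trees of a given graph, or the set of perfect matchings of a given bipartite graph, and let all costs be nonnegative.*

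(a) *For $p=2$, MLCO is NP-hard on instances with no more efficient solutions than edges.*

(b) *For $p$ part of the input, MLCO is strongly NP-hard on instances with no more nondominated points than edges.*

(c) *Unless P = NP, the nondominated points cannot be generated in output-polynomial time, even for $p=2$.*

**Proof.** Take an instance from Theorem 2.3 or Theorem 2.4 with $\varepsilon=1$. Let $C_j\in\mathbb Z^p$ be the cost vector of variable $j$, and let $H$ be one more than the largest absolute value of a coefficient.

For spanning trees, use $n$ triangles that share one vertex. The edges of triangle $j$ have cost vectors $0$, $H\mathbf 1$ and $H\mathbf 1+C_j$. The last two are strictly positive, so every efficient tree contains all edges of cost $0$. Such a tree chooses exactly one of the other two edges in each triangle.

For matchings, use $n$ disjoint 4-cycles. In cycle $j$, two adjacent edges have cost vectors $H\mathbf 1$ and $H\mathbf 1+C_j$, and the other two have cost $0$. A perfect matching chooses exactly one of the two nonzero edges in each cycle.

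In both cases the choices correspond to the vectors $x\in\{0,1\}^n$, and all cost vectors are translated by $nH\mathbf 1$. The efficient solutions therefore correspond bijectively, and $f$ increases by the constant $nH$. The graphs have at least $3n$ edges, while the bounds in Theorems 2.3 and 2.4 equal $2n$. This proves (a) and (b). Part (c) follows from (a) as in Theorem 3.1. □
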